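# The Price of Consensus: Sample Complexity of Minimum-Entropy Client Selection via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much unlabeled data is needed to select clients by consensus in federated learning. A server holds $K$ classifiers over $C$ classes and seeks the $k$ whose averaged prediction has the least entropy on its target distribution. Federated Sparse Consensus Matching (FedSCM) minimizes the empirical version of this entropy, and its statistical guarantee assumes that clients err through independent Dirichlet noise. We ask what happens when their errors may be correlated arbitrarily. With $s=\min\{k,C\}$, we prove that FedSCM comes within $\varepsilon$ of the optimal entropy from $O((s+\log^2C)\log K/\varepsilon^2)$ samples. Our main result is a nearly matching lower bound. For each $\delta>0$, *every* selection rule needs $\Omega_\delta((s^{1-\delta}+\log^2C)\log K/\varepsilon^2)$ samples, provided $\log K\ge s^\delta$ and $\varepsilon<c_\delta/\log(2s)$. Under Dirichlet noise, by contrast, $O(\log^2(kC)\log K/\varepsilon^2)$ samples suffice. The gap arises because the entropy of a vote is sensitive to parities among the voters, and can therefore run the local decoder of an error-correcting code.

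## 1 Introduction

In source-free federated domain adaptation, a server receives trained models from many clients and must decide which ones suit its own data. It has no labels, so it can only observe how the models behave on target inputs. The paper *FedSCM: Federated Domain Adaptation via Sparse Consensus Matching*, cited below as [FedSCM], proposes to select a small group whose averaged prediction has low entropy. Such a group is both confident and in agreement.

The statistical analysis in [FedSCM] assumes that each prediction mixes the true label distribution with independent Dirichlet noise. Real clients share architectures, pretraining and data sources, so their mistakes can be strongly dependent. A group may then agree on the server's sample more than it agrees on the target distribution.

There are two plausible guesses for the size of this effect. There are up to $K^k$ groups of size $k$, which suggests that $k\log K$ samples are needed. On the other hand, agreement seems to be a matter of pairs, and about $\log K$ samples estimate all pairwise agreement rates at once. Moreover, averaging scalar predictors does not increase their Rademacher complexity.

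**Our Problem:** The server knows arbitrary models $h_1,\dots,h_K$ and sees $n$ unlabeled samples from an unknown distribution. It must choose $k$ clients whose averaged prediction has expected entropy within $\varepsilon$ of the minimum. How large must $n$ be, and can any rule use substantially less data than FedSCM?

### 1.1 Our Contribution

Write $s=\min\{k,C\}$. For large client pools we determine the answer up to a factor $s^{o(1)}$.

**Guarantee for Arbitrary Clients:** Theorem 2 bounds the excess entropy of FedSCM by $O\big((\sqrt s+\log C)\sqrt{\log K/n}\big)$, with no assumption on the models or the target.

**Lower Bound for Every Rule:** Theorem 3, our main result, shows that no rule can improve the exponent of $s$, even when all clients make one-hot predictions. In particular, no number of samples polynomial in $\log K$, $\log C$ and $1/\varepsilon$ suffices. The proof uses two codes. A multiplicity code lets one group control its entropy separately on $s^{1-\delta}\log K$ types of input. A tensor product of lossless expanders prevents the server from gaining by choosing a group of a different shape.

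**Separation from the Dirichlet Model:** Proposition 5 shows that the dependence on $k$ and $C$ is only polylogarithmic under independent Dirichlet noise. That model therefore hides the dominant worst-case cost.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 concludes, and Appendices A and B contain the proofs.

## 2 Background

Our question draws on three areas.

### 2.1 Client and Ensemble Selection

Theorem 7 of [FedSCM] concerns the recovery of a planted set of experts under Dirichlet noise, and asks for $n\ge K/C$ together with a condition logarithmic in $K$. Other recent work selects ensembles using feedback on their answers (Neoh et al., 2026) or their mutual information with the label (Turkmen et al., 2026). For distribution-free selection by entropy, we know of no earlier lower bound beyond the one inherited from choosing among $K$ hypotheses.

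### 2.2 Uniform Convergence for Vector-Valued Predictors

Generic bounds for vector-valued predictors grow with the output dimension (Maurer, 2016). The closest upper bound to ours is due to Chen and Zuckerman (2018). They show that a strong extractor with $K$ inputs and $C$ outputs survives restriction to $\tilde O(C\log K/\varepsilon^2)$ random seeds. If inputs are read as clients and seeds as samples, this is an analogue of Theorem 2 for total variation and one-hot predictions.

Schliserman and Koren (2024) prove a lower bound nearly linear in the output dimension for vector-valued linear prediction. Their loss is built for the purpose, and their bound concerns empirical risk minimizers. Our loss is the Shannon entropy itself, and our bound holds for every algorithm.

### 2.3 Locally Decodable Codes and Expanders

The idea that locally decodable codes obstruct uniform convergence is due to Briët, Dvir and Gopi (2017), whose functions are built from the decoder. Our decoder uses derivatives, following Woodruff and Yekhanin (2005) and Kopparty, Saraf and Yekhanin (2014). It operates in the short-query regime of private information retrieval (see Beimel and Ishai, 2001).

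Failure of uniform convergence does not by itself make minimization hard, because the badly estimated candidates may be far from optimal. Our second code closes this gap. It uses the expanders of Guruswami, Umans and Vadhan (2009), whose linear form was observed by Cheraghchi (2009). Its overlapping views resemble key predistribution (Blom, 1984) and tests for product codes (Ben-Sasson and Sudan, 2006). Brakensiek et al. (2026) prove entropy inequalities related to our Lemma 8 for sources in low-dimensional subspaces.

## 3 Notation

Logarithms are natural unless a base is shown, and $K,C\ge2$. We write $\mathbb H$ for Shannon entropy and $\mathsf{KL}$ for Kullback–Leibler divergence. Client $i\in[K]$ supplies a model $h_i:\mathcal X\to\Delta^{C-1}$. A *committee* is a set $S$ of $k$ clients. For a target distribution $P$ and independent samples $X_1,\dots,X_n\sim P$, put

$$h_S=\frac1k\sum_{i\in S}h_i,\qquad F_P(S)=\mathbb E_{X\sim P}\,\mathbb H(h_S(X)),\qquad \widehat F(S)=\frac1n\sum_{j=1}^n\mathbb H(h_S(X_j)).$$

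We use symmetrization, the sub-Gaussian maximal inequality, Dudley's bound, and the inequalities of Efron–Stein, McDiarmid and Pinsker in their standard forms (Boucheron et al., 2013).

## 4 Sample Complexity of Consensus Matching

With sparsity parameter $\gamma=1-1/k$, FedSCM minimizes the empirical entropy of $\sum_i\lambda_ih_i$ over probability vectors with all $\lambda_i\le1/k$. The objective is concave, and the vertices of this polytope are the uniform distributions on committees. We therefore take the output of FedSCM to be any committee $\widehat S$ minimizing $\widehat F$.

**Definition 1** (Minimax Excess Entropy). A *selection rule* knows the models, sees $X_1,\dots,X_n$, and outputs a possibly random committee $\widetilde S$. Define

$$\mathcal R_n(K,k,C)=\sup_{\text{instances}}\ \inf_{\text{rules}}\ \sup_P\ \Big(\mathbb E F_P(\widetilde S)-\min_SF_P(S)\Big).$$

An instance consists of at most $K$ models over at most $C$ classes and a prescribed committee size of at most $k$. Let $n^*(\varepsilon)$ be the least $n$ with $\mathcal R_n\le\varepsilon$.

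Allowing fractional weights would not help a rule. Any feasible $\lambda$ is the mean of a random vertex, and by concavity that vertex has no larger expected objective.

### 4.1 Guarantee for Arbitrary Clients

**Theorem 2** (Distribution-Free Guarantee). *For all models and all $P$, with $s=\min\{k,C\}$,*

$$\mathbb EF_P(\widehat S)-\min_SF_P(S)\ \le\ \mathbb E\max_S|\widehat F(S)-F_P(S)|\ \le\ 100\,(\sqrt s+\log C)\sqrt{\frac{\log K}{n}}.$$

Appendix A gives the proof. The theorem needs no rank condition and no lower bound on the predicted probabilities. For a fixed number of classes, the bound does not grow with the committee size.

### 4.2 Lower Bound for Every Selection Rule

**Theorem 3** (Minimax Lower Bound). *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $s=\min\{k,C\}$ and $\log K\ge s^\delta$, then for all $n\ge1$,*

$$\mathcal R_n(K,k,C)\ \ge\ c_\delta\min\left\{\sqrt{\frac{(s^{1-\delta}+\log^2C)\log K}{n}},\ \frac1{\log(2s)}\right\}.$$

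Appendix B gives the proof. The two terms correspond to the two goals of FedSCM. The term $\log^2C$ is the cost of finding confident clients, and it already appears for $k=1$. The term $s^{1-\delta}$ is the cost of finding agreement, since it comes from instances in which every prediction is one-hot.

**Corollary 4** (Sample Complexity). *If $\log K\ge s^\delta$ and $\varepsilon<c_\delta/\log(2s)$, then*

$$c_\delta^2\,\frac{(s^{1-\delta}+\log^2C)\log K}{\varepsilon^2}\ \le\ n^*(\varepsilon)\ \le\ O\!\left(\frac{(s+\log^2C)\log K}{\varepsilon^2}\right),$$

*and FedSCM attains the upper bound. Moreover, there is no constant $A$ for which $n^*(\varepsilon)=O((\log(KC)/\varepsilon)^A)$.*

The two bounds restate Theorems 2 and 3. For the last claim, take $\delta<1/A$, $k=C=s$, $K=\lceil\exp(s^\delta)\rceil$ and $\varepsilon=c_\delta/(2\log(2s))$. Then $n^*(\varepsilon)\ge s$, whereas $(\log(KC)/\varepsilon)^A=s^{A\delta+o(1)}$.

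### 4.3 Guarantee under the Dirichlet Noise Model

In the model of [FedSCM], $h_i(X)=\eta_iP(\cdot\mid X)+(1-\eta_i)Q_{i,X}$. The vectors $Q_{i,X}$ are drawn independently, for each client and each sample, from one symmetric Dirichlet law. Here $F_P$ also averages over this noise.

**Proposition 5** (Independent Noise). *In the Dirichlet model, for any expertise levels $\eta_i\in[0,1]$, any concentration parameter and any $P$,*

$$\mathbb E\max_S|\widehat F(S)-F_P(S)|=O\Big(\log(kC)\sqrt{\log K/n}\Big),$$

*with an absolute implied constant.*

The proof is in Appendix A. When $k=C=s$, dropping the model raises the coefficient of $\log K/\varepsilon^2$ from $O(\log^2s)$ to $s^{1-o(1)}$.

*Remark 6* (The Role of Shannon Entropy). Suppose $\mathbb H(p)$ is replaced by the Gini impurity $1-\|p\|_2^2$. Every committee's objective is then a convex combination of the $K^2$ functions $1-\langle h_i,h_j\rangle\in[0,1]$. Hoeffding's inequality shows that $O(\log K/\varepsilon^2)$ samples suffice for all $k$ and $C$. The pairwise intuition of Section 1 is thus correct for Gini impurity and false for entropy.

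**Scope and Limitations.** We measure success by the population objective of FedSCM and make no claim about label accuracy or running time. The hard instances are algebraic, and $c_\delta$ decreases rapidly as $\delta\to0$. The lower bound loses a factor $s^\delta$. It does not settle the case of constant $\varepsilon$, or of $K$ polynomial in $s$.

## 5 Conclusions

For large pools of arbitrary clients, selection by consensus entropy costs $(\min\{k,C\}^{1-o(1)}+\log^2C)\log K/\varepsilon^2$ unlabeled samples, up to constants. FedSCM is therefore nearly optimal for its own objective. Its worst-case cost is nevertheless much larger than the Dirichlet model suggests, because entropy responds to dependencies among clients that go beyond pairs. Whether the same cost arises in pools of polynomial size remains open.

## A Proofs for the Upper Bounds

*Proof of Theorem 2.* Let $S^*$ minimize $F_P$. Then $F_P(S^*)=\mathbb E\widehat F(S^*)\ge\mathbb E\widehat F(\widehat S)$, which gives the first inequality. For the second, we apply Maurey's sampling argument (Pisier, 1981) at every dyadic scale.

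For $I\in[K]^{2m}$, let $p$ and $q$ be the averages of $h_{I_j}(x)$ over the first and the last $m$ indices. Denote their Jensen–Shannon divergence by

$$g_I(x)=\mathbb H\Big(\frac{p+q}2\Big)-\frac{\mathbb H(p)+\mathbb H(q)}2\in[0,\log2].$$

As $m\to\infty$, the expected entropy of an average of $m$ independent uniform members of $S$ tends to $\mathbb H(h_S(x))$. Telescoping gives

$$\mathbb H(h_S(x))=\frac1k\sum_{i\in S}\mathbb H(h_i(x))+\sum_{m=1,2,4,\dots}\mathbb E_{I\sim S^{2m}}\,g_I(x).\tag{1}$$

We claim that for all $S$ and $x$,

$$\big(\mathbb E_{I\sim S^{2m}}\,g_I(x)^2\big)^{1/2}\le\min\{1,8s/m\}.\tag{2}$$

Bounding $\mathsf{KL}$ by the $\chi^2$ divergence gives

$$g_I(x)\le\sum_c\frac{(p_c-q_c)^2}{2(p_c+q_c)}\le\sum_c(\sqrt{p_c}-\sqrt{q_c})^2.$$

Each $p_c$ is an average of $m$ independent $[0,1]$-valued variables with a common mean $\mu$. If $\mu\le1/m$, then $\mathbb E(\sqrt{p_c}-\sqrt\mu)^4\le\mathbb E(p_c-\mu)^2\le1/m^2$. Otherwise,

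$$\mathbb E(\sqrt{p_c}-\sqrt\mu)^4\le\frac{\mathbb E(p_c-\mu)^4}{\mu^2}\le\frac{\mu/m^3+3\mu^2/m^2}{\mu^2}\le\frac4{m^2}.$$

The same holds for $q_c$. So $(\sqrt{p_c}-\sqrt{q_c})^2$ has $L_2$ norm at most $8/m$, and summing over classes gives $8C/m$. By data processing, $g_I(x)$ is also at most the Jensen–Shannon divergence between the two empirical distributions of indices on $S$. The same computation on these $k$ symbols gives $8k/m$. This proves (2).

Now fix $x_1,\dots,x_n$ and let $\sigma_j$ be independent uniform signs. With the convention $0/0=0$, put

$$Z_m=\max_{I\in[K]^{2m}}\frac{|\sum_j\sigma_jg_I(x_j)|}{(\sum_jg_I(x_j)^2)^{1/2}}.$$

The maximal inequality gives $\mathbb EZ_m\le\sqrt{2\log(2K^{2m})}\le\sqrt{6m\log K}$. By Jensen's inequality and (2), every $S$ satisfies

$$\Big|\sum_j\sigma_j\,\mathbb E_{I\sim S^{2m}}g_I(x_j)\Big|\le Z_m\sqrt n\,\min\{1,8s/m\}.$$

Over powers of two, $\sum_m\sqrt m\min\{1,8s/m\}\le20\sqrt s$. The series in (1) therefore contributes at most $49\sqrt{sn\log K}$ to the expected maximal Rademacher sum. The first term of (1) is a convex combination of $K$ functions with values in $[0,\log C]$, so it contributes at most $2\log C\sqrt{n\log K}$. Symmetrization multiplies the total by $2/n$ and gives the theorem. $\square$

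*Proof of Proposition 5.* By maximal coupling and Fano's inequality, distributions on $[C]$ within total variation distance $u\le1$ have entropies within $u\log(eC/u)$. Let $\Phi_S(X)$ be the expectation of $\mathbb H(h_S(X))$ over the noise.

First condition on the inputs. Each of the $nk$ noise vectors in $\widehat F(S)$ affects it by at most $\log(eCk)/(nk)$. McDiarmid's inequality and a maximum over at most $K^k$ committees give

$$\mathbb E\max_S\Big|\widehat F(S)-\frac1n\sum_j\Phi_S(X_j)\Big|\le\log(eCk)\sqrt{\log K/n}.$$

Next, $\Phi_S$ depends on $S$ only through its sorted expertise levels. View these as a nondecreasing step function from $[0,1]$ to $[0,1]$. If the step functions of $S$ and $S'$ are at $L_1$ distance $u$, coupling the noise in sorted order gives

$$\|\Phi_S-\Phi_{S'}\|_\infty\le u\log(eC/u)\le3u^{2/3}\log(eC).$$

Counting staircases on a grid shows that nondecreasing functions have $L_1$ nets of radius $u$ and size $e^{O(1/u)}$. Hence $\{\Phi_S/\log(eC)\}$ has uniform nets of radius $v$ and log-size $O(v^{-3/2})$. Dudley's integral converges, so

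$$\mathbb E\max_S\Big|\frac1n\sum_j\Phi_S(X_j)-F_P(S)\Big|=O\big(\log(eC)/\sqrt n\big).$$

Adding the two estimates completes the proof. $\square$

## B Proofs for the Lower Bound

*Proof of Theorem 3.* We begin with an outline. The clients are divided among $k$ *stations*, and the target distribution mixes two kinds of input.

- On *audit inputs*, a committee loses in proportion to the number of stations it leaves empty. Many committees with one client per station are exactly optimal on these inputs, and their members can carry arbitrary prescribed strings.
- On *parity inputs*, those strings are read as a codeword, and the expected entropy decodes one message bit. The target slightly favors one value of each bit.

A good selection must then estimate all the favored values. Stage I gives the reduction to testing. Stages II–IV build the instance, and Stage V chooses its parameters.

**Stage I: Reduction to testing.** We use a form of Assouad's method (Tsybakov, 2009).

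**Lemma 7.** *Fix an instance, $\tau\in(0,1]$ and $\omega>0$. For $\theta\in\{\pm1\}^J$ and $\zeta\in(0,1/2]$, let $P_\theta$ be as follows. With probability $1-\tau$, it draws an input from a fixed law. Otherwise, it draws a uniform $j\in[J]$, a bit $b$ with $\mathbb E[(-1)^b\mid j]=\zeta\theta_j$, and an input from a law depending only on $(j,b)$. Suppose there are numbers $u_j(S)\in[-1,1]$ such that, for all $S,\theta,\zeta$,*

$$F_{P_\theta}(S)-\min F_{P_\theta}\ \ge\ \frac{\tau\omega\zeta}{J}\sum_{j=1}^J\big(1-\theta_ju_j(S)\big).\tag{3}$$

*Then every rule has worst-case expected excess entropy at least $\frac\omega6\min\{\tau,\sqrt{\tau J/n}\}$.*

*Proof.* Take $\zeta=\min\{1/2,\sqrt{J/(8\tau n)}\}$. If $\theta$ and $\theta'$ differ in one coordinate, then

$$\mathsf{KL}(P_\theta^n\,\|\,P_{\theta'}^n)\le\frac{n\tau}J\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{4n\tau\zeta^2}J\le\frac12.$$

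By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\theta$, this gives $\mathbb E[\theta_ju_j(\widetilde S)]\le1/2$ for every $j$. The average excess is therefore at least $\tau\omega\zeta/2$. $\square$

As a first application, take committees of size one and $J=\lfloor\log_2K\rfloor$. Index the clients by $v\in\{\pm1\}^J$. On input $(j,b)$, client $v$ predicts a point mass if $v_j=(-1)^b$, and the uniform distribution on $[C]$ otherwise. Then (3) holds with $\tau=1$, $\omega=\frac12\log C$ and $u_j=v_j$. Thus

$$\mathcal R_n\ge\frac{\log C}{12}\min\Big\{1,\sqrt{\lfloor\log_2K\rfloor/n}\Big\}.\tag{4}$$

This gives the $\log^2C$ term, and it proves the theorem for bounded $s$. It remains to obtain the $s^{1-\delta}$ term for large $s$.

**Stage II: The clients.** From now on, $k$ denotes the committee size of the instance being built. Fix an integer $r\ge2$, let $t=2^r$, and let $D$ be a power of $t$ that is large in terms of $r$. Define $k$, $m$ and $\ell$ by

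$$k=tD^{t-1}=t^m,\qquad \ell=\log_2k.$$

For large $D$ we have $2+\log k\le\ell$. Put $\rho=1/(64t\ell^2)$, and let $d$ be the largest power of two with $d\le\rho D/\ell$.

Let $V$ be the space of polynomials of degree less than $d$ over $\mathbb F_D$, and let $W=\mathbb F_D^\ell$. Fix an irreducible polynomial $E$ of degree $d$. For $y\in\mathbb F_D$, define

$$G_y:V\to W,\qquad G_y(v)=\big((v^{2^i}\bmod E)(y)\big)_{0\le i<\ell}.$$

These maps are $\mathbb F_2$-linear. Theorem 3.3 of Guruswami, Umans and Vadhan (2009), with their parameter $h=2$, states that $\sum_y|G_y(\mathcal T)|\ge(D-(d-1)\ell)|\mathcal T|$ for every $\mathcal T\subseteq V$ with $|\mathcal T|\le2^\ell$. For uniform $y$, it follows that

$$\mathbb E_y|G_y(\mathcal T)|\ge(1-\rho)|\mathcal T|\qquad\text{whenever }|\mathcal T|\le k.\tag{5}$$

We need a version of (5) for tuples of any length.

**Lemma 8.** *Let $A=(A_1,\dots,A_p)$ be uniform on a subset of $V^p$ with at most $k$ elements, and let $G_y$ act entrywise. Then $\mathbb E_y\,\mathbb H(A\mid G_yA)\le1/(16t)$.*

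*Proof.* First let $U\in V$ have any law $\pi$ supported on at most $k$ points, and put $\mathcal T_u=\{v:\pi(v)>u\}$. The best guess of $U$ from $G_yU$ errs with probability $\int_0^1(|\mathcal T_u|-|G_y(\mathcal T_u)|)\,du$. The integrand vanishes when $|\mathcal T_u|\le1$. By (5), the mean error over $y$ is therefore at most

$$2\rho\int_0^1(|\mathcal T_u|-1)_+\,du=2\rho\,(1-\max\pi)\le2\rho\,\mathbb H(U).$$

Now guess $A_1,\dots,A_p$ in order, each time assuming that the previous guesses are right. Apply the bound above to the law of $A_i$ given $A_{<i}$, and take a union bound over the position of the first error. The mean total error is at most

$$2\rho\sum_i\mathbb H(A_i\mid A_{<i})\le2\rho\log k.$$

Let $c_1,c_2,\dots$ be the sizes of the nonempty fibers of $G_y$ on the support of $A$. The least possible error is $\sum(c_i-1)/\sum c_i$, while $\mathbb H(A\mid G_yA)=\sum c_i\log c_i/\sum c_i$. Since $c_i\log c_i\le2(c_i-1)\log k$, the mean conditional entropy is at most $4\rho\log^2k\le1/(16t)$. $\square$

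A *station* is an axis-parallel line in the grid $\mathbb F_D^t$, so there are exactly $k$ stations. Let $a\ge1$ be an integer to be chosen in Stage IV, and put $T=ta(D/d)^t$. For a station $z$ in direction $i$, define

$$V_z=W^{\otimes(i-1)}\otimes V\otimes W^{\otimes(t-i)}\otimes\mathbb F_2^T,$$

with all tensor products taken over $\mathbb F_2$. The **clients** are all pairs $(z,A)$ with $A\in V_z$. We have $\dim V_z\le TD\ell^{2t}$ and $D/d\le128t\ell^3$. For large $D$, the number $K_0$ of clients therefore satisfies

$$\log_2K_0\le aD\ell^{6t}.\tag{6}$$

For a point $w\in z$, let $A[w]$ be the result of applying $G_{w_i}$ to the $i$th factor of $A$. After choosing bases of the other factors, this is the entrywise map of Lemma 8.

Given $M\in V^{\otimes t}\otimes\mathbb F_2^T$, obtain $M_z\in V_z$ by applying $G_{w_j}$ to factor $j$ for every $j\ne i$. These coordinates $w_j$ are constant along $z$. Then

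$$M_z[w]=(G_{w_1}\otimes\dots\otimes G_{w_t}\otimes\mathrm{id})M\tag{7}$$

is the same for all $t$ stations through $w$. Write $S_M=\{(z,M_z):z\text{ a station}\}$ for the resulting committee. The next lemma shows that its members can carry arbitrary strings, which we call their *payloads*.

**Lemma 9.** *There are maps $\mathrm{pay}_z:V_z\to\mathbb F_2^a$ such that every assignment of $a$-bit strings to the stations equals $(\mathrm{pay}_z(M_z))_z$ for some $M$.*

*Proof.* Let $\chi:W\to\mathbb F_2$ be a nonzero linear functional of the first coordinate. The first coordinate of $G_y(v)$ is $v(y)$. By interpolation, for any $d$ distinct values of $y$, the map $v\mapsto(\chi(G_yv))_y$ is onto $\mathbb F_2^d$.

Partition $\mathbb F_D$ into sets of size $d$. This partitions the grid into $(D/d)^t$ boxes. Regard $M$ as a list of $T$ tensors and assign $ta$ of them to each box. For a grid point $w$, apply $\chi^{\otimes t}$ to the $ta$ components of (7) assigned to the box of $w$. This gives a string of $ta$ bits. Tensor products of surjections are surjective, so these strings can be prescribed independently at all grid points.

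For $z$ in direction $i$, let $w$ be its point with $w_i=0$. Define $\mathrm{pay}_z(A)$ to be the $i$th block of $a$ bits in the string computed in this way from $A[w]$. Distinct stations use distinct pairs $(w,i)$, which proves the claim. $\square$

**Stage III: Audit inputs.** All predictions below are one-hot. Put $\phi(u)=u\log u$, with $\phi(0)=0$. For a partition $\Pi$ of $k$ items, let $\Sigma(\Pi)=\sum_{B\in\Pi}\phi(|B|)$. If the predicted labels partition a committee as $\Pi$, its entropy is $\log k-\Sigma(\Pi)/k$.

A *move* transfers one item to another, possibly new, part. The increments of $\phi$ on $\{0,\dots,k\}$ lie in $[0,1+\log k]$. Hence a move changes $\Sigma$ by at most $\ell-1$.

For a committee $S$, let $N_z$ be its number of members at station $z$, and let $\nu=\nu(S)$ be the fraction of stations with $N_z=0$. Since $\sum_zN_z=k$, we have $\sum_z(N_z-1)_+=k\nu$. Fix a committee $S'$ with one client per station, obtained from $S$ by replacing $k\nu$ members.

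For $\sigma\in\mathbb F_D$, each station $z$ has exactly one point $w_\sigma(z)$ with coordinate sum $\sigma$. Give client $(z,A)$ the *tag* $(w_\sigma(z),A[w_\sigma(z)])$. Let $\Pi_\sigma(S)$ be the partition of $S$ by tags. By (7), $\Pi_\sigma(S_M)$ has $k/t$ parts of size $t$, so $\Sigma(\Pi_\sigma(S_M))=k\log t$.

**Lemma 10.** *For uniform $\sigma$, every committee satisfies $\mathbb E_\sigma\Sigma(\Pi_\sigma(S))\le k\log t-k\nu/(8t)$.*

*Proof.* Let $(Z,A)$ be a uniform member of $S$. Its conditional entropy given its tag is $\Sigma(\Pi_\sigma(S))/k$. Therefore

$$\frac{\Sigma(\Pi_\sigma(S))}k\le\mathbb H\big(Z\mid w_\sigma(Z)\big)+\mathbb H\big(A\mid Z,A[w_\sigma(Z)]\big).\tag{8}$$

Only stations with $N_z\ge2$ contribute to the second term, and they hold at most a $2\nu$ fraction of $S$. The point $w_\sigma(z)$ is uniform on $z$. By Lemma 8, the second term has mean at most $\nu/(8t)$.

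For the first term, let $N_i(w)$ be the number of members at the station through $w$ in direction $i$. Put $\bar N=\frac1t\sum_iN_i$ and $g=\sqrt{\bar N}$. For uniform $w\in\mathbb F_D^t$ we have $\mathbb E\bar N=1$. Where $\bar N(w)>0$, let $\pi_w(i)=N_i(w)/(t\bar N(w))$. Using $\mathsf{KL}(p\|q)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, we obtain

$$\log t-\mathbb E_\sigma\mathbb H\big(Z\mid w_\sigma(Z)\big)=\mathbb E_w\big[\bar N(w)\,\mathsf{KL}(\pi_w\|\mathrm{unif})\big]\ \ge\ \Delta:=\frac1t\sum_i\mathbb E\big(\sqrt{N_i}-g\big)^2.$$

Since $N_i$ does not depend on $w_i$, the Efron–Stein inequality gives $\operatorname{Var}g\le t\Delta$. For a uniform station $z$, it follows that

$$\operatorname{Var}\sqrt{N_z}\le\frac1t\sum_i\mathbb E\big(\sqrt{N_i}-\mathbb Eg\big)^2\le2\Delta+2t\Delta\le4t\Delta.$$

On the other hand, $\mathbb EN_z=1$, and Cauchy–Schwarz gives $(\mathbb E\sqrt{N_z})^2\le1-\nu$. Hence $\operatorname{Var}\sqrt{N_z}\ge\nu$ and $\Delta\ge\nu/(4t)$. Substituting both estimates into (8) proves the lemma. $\square$

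There are too many tags to use as class labels, so we hash them. Put $C_0=128tk\ell^2$. An **audit input** is a pair $(\sigma,\psi)$, where $\sigma$ is uniform and $\psi$ is an independent uniform function from tags to $[C_0]$. Each client predicts the image of its tag under $\psi$. Let $F_{\rm aud}(S)$ be the mean entropy of $S$ on these inputs.

**Lemma 11.** *All committees $S_M$ have the same value $F_{\rm aud}(S_M)=H_{\rm aud}$. Every committee satisfies $F_{\rm aud}(S)\ge H_{\rm aud}+\nu(S)/(16t)$.*

*Proof.* Color the parts of a partition $\Pi$ independently and uniformly from $[C_0]$, and merge parts of equal color. Let $\Gamma(\Pi)$ be the expected value of $\Sigma$ after merging. Then

$$F_{\rm aud}(S)=\log k-\mathbb E_\sigma\Gamma(\Pi_\sigma(S))/k.$$

The first claim follows because $\Gamma$ depends only on the sizes of the parts.

A move changes $\Sigma$ by the same amount before and after merging, unless one of the two affected parts shares its color with another part. That event has probability at most $2k/C_0$, and on it the two changes differ by at most $2\ell$. So a move changes $\Gamma-\Sigma$ by at most

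$$\kappa=4k\ell/C_0=1/(32t\ell).$$

Fix $\sigma$ and write $\Pi=\Pi_\sigma(S)$ and $\Pi'=\Pi_\sigma(S')$. After identifying each replaced member with its replacement, these partitions differ by at most $k\nu$ moves. Let $\Pi_0$ partition $S'$ by the point $w_\sigma(z)$ alone. It has $k/t$ parts of size $t$, and $\Pi'$ refines it.

Consider a part of $\Pi_0$ whose largest piece in $\Pi'$ has size $j$. It can be reunited in $t-j$ moves, and it contributes at least $t\log(t/j)\ge t-j$ to $\Sigma(\Pi_0)-\Sigma(\Pi')$. Hence the number of moves needed to turn $\Pi$ into $\Pi_0$ is at most

$$k\nu+\Sigma(\Pi_0)-\Sigma(\Pi')\le k\nu\ell+\Sigma(\Pi_0)-\Sigma(\Pi).$$

It follows that

$$\Gamma(\Pi_0)-\Gamma(\Pi)\ge(1-\kappa)\big(k\log t-\Sigma(\Pi)\big)-\kappa k\nu\ell.$$

By Lemma 10, the mean of the right side is at least $\frac34\cdot\frac{k\nu}{8t}-\frac{k\nu}{32t}=\frac{k\nu}{16t}$. $\square$

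**Stage IV: Parity inputs.** Identify the $k=t^m$ stations with the points of $\mathbb F_t^m$ by any bijection, and put $q=t-1$. For $x\in\mathbb F_t^m$, the affine lines through $x$, with $x$ removed, partition the other stations into $(k-1)/q$ sets of size $q$. Call these sets the *blocks of $x$*.

**Lemma 12.** *Let $a_0=r\binom{2m}{m}$. Each function $f:\mathbb F_t^m\to\mathbb F_2$ has an encoding $(\mathrm{enc}_z(f))_z$ by strings of $a_0$ bits with the following property. There are maps $\beta_{x,z}:\mathbb F_2^{a_0}\to\mathbb F_2$, independent of $f$, such that every block $B$ of every $x$ satisfies*

$$\sum_{z\in B}\beta_{x,z}(\mathrm{enc}_z(f))=f(x).$$

*Proof.* Interpolate $f$ by a polynomial $\tilde f$ over $\mathbb F_t$ of degree at most $q$ in each variable. Let $\mathrm{enc}_z(f)$ list the $\binom{2m}m$ coefficients of total degree at most $m$ in the polynomial $U\mapsto\tilde f(z+U)$.

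Write $B=\{x+uv:u\in\mathbb F_t\setminus\{0\}\}$ and let $p(Y)=\tilde f(x+Yv)$. The string at $x+uv$ determines $p\bmod(Y-u)^{m+1}$. The product of these $q$ coprime moduli has degree $(m+1)q>mq\ge\deg p$. By the Chinese remainder theorem, $p(0)=f(x)$ is a sum of linear functions of the $q$ residues. Compose each of these functions with a fixed $\mathbb F_2$-linear map $\mathbb F_t\to\mathbb F_2$ that sends $1$ to $1$. $\square$

Let $R\ge1$ be an integer and set $a=Ra_0$. Each payload then consists of $R$ strings of $a_0$ bits. Put $J=Rk$ and index $[J]$ by pairs $j=(c,x)\in[R]\times\mathbb F_t^m$.

Given $j=(c,x)$ and a bit $b$, a **parity input** is a triple $(j,b,\xi)$. The bits $(\xi_z)_{z\ne x}$ are uniform subject to having sum $b$ on every block of $x$. A client $(z,A)$ with $z\ne x$ computes

$$\beta_{x,z}(\mathrm{pay}_z(A)_c)+\xi_z\in\mathbb F_2.$$

It predicts the name of its block if this bit is $1$, and the name of its station otherwise. Clients at station $x$ predict the name of $x$. Each input needs at most $2k\le C_0$ labels.

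**Lemma 13.** *There are $H_{\rm par}$ and $\omega$, with $\omega$ bounded below by a positive function of $r$ alone, such that the following holds. For every committee $S'$ with one client per station, its mean entropy given $(j,b)$ equals*

$$H_{\rm par}-\omega(-1)^bu_j(S')\qquad\text{for some }u_j(S')\in[-1,1].$$

*Moreover, for each $\theta\in\{\pm1\}^J$ there is an $M$ with $u_j(S_M)=\theta_j$ for all $j$.*

*Proof.* The entropy of $S'$ is $\log k-\frac1k\sum_B\phi(L_B)$, where $L_B$ counts the members in block $B$ whose bit is $1$. Let $e_B$ be the sum of $\beta_{x,z}(\mathrm{pay}_z(A)_c)$ over the members in $B$. Their $q$ bits are uniform subject to having parity $b+e_B$. Thus

$$\mathbb E\phi(L_B)=2^{-q}\sum_{i=0}^q\binom qi\phi(i)+(-1)^{b+e_B}\omega_0,\qquad\omega_0=2^{-q}\sum_{i=0}^q(-1)^i\binom qi\phi(i).$$

The function $\phi$ is continuous on $[0,q]$ and smooth on $(0,q)$. The mean value theorem for finite differences therefore gives a point $u\in(0,q)$ with

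$$\omega_0=2^{-q}(-1)^q\phi^{(q)}(u)=2^{-q}(q-2)!\,u^{1-q}>0.$$

Let $u_j(S')$ be the average of $(-1)^{e_B}$ over the blocks, and put $\omega=\omega_0(k-1)/(kq)\ge\omega_0/(2q)$. This proves the first claim.

Given $\theta$, define $f_c$ by $(-1)^{f_c(x)}=\theta_{(c,x)}$. By Lemma 9, some $M$ has $\mathrm{pay}_z(M_z)=(\mathrm{enc}_z(f_c))_{c\in[R]}$ for all $z$. For $S_M$, Lemma 12 gives $e_B=f_c(x)$ on every block. Hence $u_j(S_M)=\theta_j$. $\square$

**Stage V: Choice of parameters.** Put $\tau=1/(32t\ell)$. Define $P_\theta$ as in Lemma 7, using audit inputs with probability $1-\tau$ and parity inputs otherwise. The client models do not depend on $\theta$ or $\zeta$.

Take any committee $S$ and set $u_j(S)=u_j(S')$. On each parity input, the label partitions of $S$ and $S'$ differ by at most $k\nu$ moves, so their entropies differ by at most $\nu\ell$. Lemmas 11 and 13 give

$$F_{P_\theta}(S)\ge(1-\tau)\Big(H_{\rm aud}+\frac\nu{16t}\Big)+\tau\Big(H_{\rm par}-\frac{\omega\zeta}J\sum_j\theta_ju_j(S)-\nu\ell\Big).$$

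The terms in $\nu$ have a nonnegative sum, because $(1-\tau)/(16t)\ge1/(32t)=\tau\ell$. The committee $S_M$ from Lemma 13 has value $(1-\tau)H_{\rm aud}+\tau(H_{\rm par}-\omega\zeta)$. Subtracting this value proves (3).

Now let $\delta$, $s$ and $K$ be as in the theorem, with $s$ large in terms of $\delta$. Take $r=\lceil5/\delta\rceil$, and let $D$ be the largest power of $t$ for which $C_0\le s$. Both the committee size and the number of classes are then at most $s$. Consecutive choices of $D$ change $k$ by the constant factor $t^{t-1}$, so $k=\Omega_\delta(s/\log^2s)$.

We have $\binom{2m}m\le4^m=k^{2/r}$ and $D\le k^{1/(t-1)}\le k^{1/r}$. For large $s$, (6) therefore gives

$$\log_2K_0\le R\,r\,k^{3/r}\ell^{6t}\le R\,k^{4/r}.$$

Choose $R=\lfloor k^{-4/r}\log_2K\rfloor$, so that $K_0\le K$. The assumption $\log K\ge s^\delta$ ensures $R\ge1$. Since $4/r<\delta$,

$$\tau J\ge\frac{k^{1-4/r}\log K}{64t\ell}=\Omega_\delta\big(s^{1-\delta}\log K\big),\qquad\tau=\Omega_\delta(1/\log s),\qquad\omega=\Omega_\delta(1).$$

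Lemma 7 now yields

$$\mathcal R_n=\Omega_\delta\left(\min\left\{\sqrt{\frac{s^{1-\delta}\log K}n},\ \frac1{\log s}\right\}\right).$$

Taking the larger of this bound and (4) completes the proof. $\square$
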